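\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}

\title{Exact interpolation and uniform tracking via\\ Momentum ResNets and Neural ODEs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ruiz-Balet, Affili and Zuazua proved that a continuous-layer Momentum ResNet with one ReLU neuron interpolates any finite data set in dimension $d\geq2$. We show that it can do so while tracking an arbitrary continuous family of trajectories, uniformly in time and over a compact set of inputs. The trajectories may cross or merge. In dimension one the statement is false.

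For $N$ Lipschitz trajectories, in any dimension, exact interpolation together with tracking to accuracy $\eps$ takes $N+O(\eps^{-2})$ switches. This order is optimal as soon as $N\geq\eps^{-1}\log(1/\eps)$.

We also answer three questions of those authors. Universal approximation needs no minimal time, and it holds in $H^1$. The memory dimension $2d$ used in their tracking theorem can be lowered to $0$ if $d\geq2$ and to $1$ if $d=1$, and no further.
\end{abstract}

\section{Introduction}

\subsection{Objectives}
When the depth of a residual network is read as time, its weights become controls acting on all inputs at once. Interpolation prescribes where finitely many inputs end. Tracking prescribes the whole path of each input. The aim of this paper is to find out how much of both can be imposed on the Momentum ResNet
\begin{equation}\label{mom}
\ddot x+\dot x=w(t)\,\sigma(\langle a(t),x\rangle+b(t)),\qquad x(0)=\xi,\quad \dot x(0)=0,
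\end{equation}
where $x,w,a\in\R^d$, $b\in\R$ and $\sigma(r)=\max\{r,0\}$.

Ruiz-Balet, Affili and Zuazua \cite[Theorem 2.1]{RAZ} proved that, for $d\geq2$, this system sends $N$ distinct inputs to arbitrary targets with $O(N)$ switches. We strengthen their theorem in two directions. First, the positions of a whole continuum of inputs can be prescribed at all times, up to a uniformly small error and exactly at finitely many nodes. Second, for large finite samples we find the optimal order of the number of switches.

To obtain tracking, \cite{RAZ} turned to a larger system, the Memory Neural ODE
\begin{equation}\label{mem}
\dot x=W\vec\sigma(Ax+Cp+b_1)+b_2,\qquad \dot p=u\,\sigma(\langle a,x\rangle+b),
\end{equation}
with $x\in\R^d$, $p\in\R^{d_p}$, $W,A\in\R^{d\times d}$ and $\vec\sigma$ acting componentwise. All its coefficients are time-dependent controls. We determine the least $d_p$ for which their tracking results hold.

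\subsection{Context and notation}
We write $X_t(\xi;\omega)$ for the position at time $t$ of the solution with input $\xi$ and control $\omega$. A piecewise constant control with $L+1$ pieces has $L$ \emph{switches}. A \emph{network with $n$ neurons} is a map $x\mapsto\sum_{j=1}^n w_j\sigma(\langle a_j,x\rangle+b_j)$. Networks are dense in the continuous maps for locally uniform convergence \cite{LLPS}. Throughout, $\Omega\subset\R^d$ is compact.

For the first-order equation $\dot x=w\sigma(\langle a,x\rangle+b)$ with $d\geq2$, interpolation of distinct targets was proved in \cite{RZ}, and $2N-1$ switches suffice \cite{AHZ}. See \cite{ALZ} for semi-autonomous models. Approximation of the flow or of the transport generated by a given vector field is studied in \cite{AS,EGBO,LLS}. Trajectories of such a flow never meet, whereas our targets are arbitrary.

The closest result on second-order systems that we know is due to Kazandjian, Pozzoli and Sigalotti \cite{KPS}. Using the generation of Hamiltonian maps by shears \cite{BT}, they show that a mechanical system in $\R^d$, controlled through its potential, approximately reaches every Hamiltonian diffeomorphism in small time. They also control finite ensembles exactly. These results concern the final state. In their proof the free motion is reversed by means of the periodic flow of a harmonic oscillator, which moves the particles far from where they started. For tracking, the free motion has to be reversed while every particle stays almost in place.

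\subsection{The Momentum ResNets}
Momentum ResNets were introduced in \cite{Sander}, where it was observed that any map can be represented if the initial velocity is an arbitrary function of the input. For zero initial velocity, \cite[Corollary 2.3]{RAZ} gives universal approximation in $L^2$ after a minimal time that depends on the accuracy. That paper asks whether this time is necessary, and whether approximation holds in $H^1$. It contains no tracking result for \eqref{mom}.

The difficulty with tracking is that the force does not see the velocity. Two inputs that occupy the same position receive the same force, and in a continuum of inputs such encounters cannot be removed by a small perturbation. We overcome this for $d\geq2$ with forces that are not gradients. For $d=1$ we show that it is a real obstruction.

\subsection{Neural ODEs with memory states}
Tracking for \eqref{mem} is proved in \cite[Theorem 3.5, Corollary 3.7]{RAZ} for finite samples and in $L^2(\Omega)$, with $d_p\geq2d$. (The first of these statements reads $d_p\geq d$, but its proof and the discussion around it use $2d$.) Whether less memory suffices is left open there. We show that the exact condition is $d+d_p\geq2$.

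\subsection{Organization of the paper}
\begin{itemize}
\item Section \ref{s:mom} states the results on Momentum ResNets and describes the dynamics behind them. They are proved in Appendix \ref{a:mom}.
\item Section \ref{s:mem} treats the Memory Neural ODE, with proofs in Appendix \ref{a:mem}.
\item Section \ref{s:con} discusses what remains open.
\end{itemize}

\section{The Momentum ResNets}\label{s:mom}

The time horizon $T>0$ is arbitrary in all the statements below.

\medskip\noindent\textbf{Interpolation with uniform tracking.}
Our main result is the following.

\begin{theorem}\label{main}
\begin{enumerate}[label=(\roman*)]
\item Let $d\geq2$, let $M\in C(\Omega\times[0,T];\R^d)$ satisfy $M(\xi,0)=\xi$, and let $\mathcal N\subset\Omega\times[0,T]$ be finite. For every $\eps>0$ there is a piecewise constant control $\omega$ for \eqref{mom} such that
\[
X_t(\xi;\omega)=M(\xi,t)\quad\text{for all }(\xi,t)\in\mathcal N,
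\qquad
\max_{\Omega\times[0,T]}|X_t(\xi;\omega)-M(\xi,t)|<\eps .
\]
\item Let $d=1$, $\Omega=[0,1]$ and $M(\xi,t)=\xi-\sin(\pi\xi)\sin(\pi t/T)$. Then every $L^\infty$ control satisfies
\[
\max_{\Omega\times[0,T]}|X_t(\xi;\omega)-M(\xi,t)|\geq\tfrac14 .
\]
\end{enumerate}
\end{theorem}

\begin{remark}[Comparison]
The interpolation theorem of \cite{RAZ} follows by taking $\Omega$ finite and $\mathcal N=\Omega\times\{T\}$. Continuity and $M(\xi,0)=\xi$ are necessary for uniform approximation, so (i) identifies the uniform closure of the set of all solution families. If a preparation interval $(-\tau,0)$ is allowed, as in \cite{RAZ}, one can extend $M$ to it and drop the condition at $t=0$. Thus, for $d\geq2$, the tracking properties obtained there with $3d$ variables and matrix controls already hold for \eqref{mom}, in the uniform norm and without a bounded variation assumption.
\end{remark}

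\begin{remark}[Other activation functions]
The proof of Theorem \ref{main} applies to every globally Lipschitz $\sigma$ that is not affine.
\end{remark}

\noindent\textbf{Complexity of the controls.}
Consider distinct points $x_1,\dots,x_N\in[0,1]^d$ and $1$-Lipschitz paths $y_i:[0,T]\to\R^d$ with $y_i(0)=x_i$. Let $\mathcal L(N,\eps)$ be the least $L$ such that every such data set admits a control with at most $L$ switches and
\[
X_T(x_i;\omega)=y_i(T),\qquad \max_{t\in[0,T]}|X_t(x_i;\omega)-y_i(t)|\leq\eps,\qquad i=1,\dots,N.
\]

\begin{theorem}\label{cost}
Let $d\geq1$.
\begin{enumerate}[label=(\roman*)]
\item Any $N$ distinct points of $\R^d$ can be sent by \eqref{mom} to any $N$ targets with at most $N$ switches. For almost every choice of the targets, at least $d(N-2)/(2d+1)$ switches are needed.
\item There are $c_0,C_0,\eps_0>0$, depending only on $d$ and $T$, such that for all $N\geq1$ and $0<\eps\leq\eps_0$,
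\[
c_0\Big(N+\frac{N}{\eps\log(1/\eps)+\eps^2N}\Big)-\frac{C_0}{\eps}
\;\leq\;\mathcal L(N,\eps)\;\leq\;
N+\frac{C_0}{\eps}\min\Big\{N,\frac1\eps\Big\}.
\]
In particular, $\mathcal L(N,\eps)\asymp N+\eps^{-2}$ when $N\geq\eps^{-1}\log(1/\eps)$.
\end{enumerate}
\end{theorem}

\begin{remark}
Steering each sample at each time step, as the tracking strategy of \cite{RAZ} does, takes a number of operations of order $N/\eps$. Here the additional cost of tracking over interpolation is bounded independently of $N$.
\end{remark}

\noindent\textbf{Universal approximation.}
The constructions behind Theorem \ref{cost} also settle the questions on the minimal time and on $H^1$. They show moreover that the obstruction in Theorem \ref{main}(ii) disappears in $L^2$.

\begin{proposition}\label{ua}
Let $d\geq1$ and $\eps>0$. Each of the following is achieved by a piecewise constant control.
\begin{enumerate}[label=(\roman*)]
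\item $\|X_T-f\|_{C(\Omega)}<\eps$, for any given $f\in C(\Omega;\R^d)$.
\item $\|X_T-f\|_{W^{1,r}(U)}<\eps$, for any given $f\in W^{1,r}(U;\R^d)$, where $U$ is a bounded Lipschitz domain and $1\leq r<\infty$.
\item $\sup_{t}\|X_t-M(\cdot,t)\|_{L^2(\Omega)}<\eps$, for any given $M\in C(\Omega\times[0,T];\R^d)$ with $M(\xi,0)=\xi$.
\end{enumerate}
\end{proposition}

\subsection{Dynamical features}\label{s:dyn}
Set $s=1-e^{-t}$, $S=1-e^{-T}$ and $v=e^t\dot x$. Then \eqref{mom} becomes
\begin{equation}\label{undamped}
\frac{dx}{ds}=v,\qquad \frac{dv}{ds}=(1-s)^{-2}\,w\,\sigma(\langle a,x\rangle+b),\qquad 0\leq s\leq S.
\end{equation}
In the constructions, solutions and targets are regarded as functions of $s$. We use two elementary motions, the \emph{flight} and the \emph{kick}:
\[
\mathsf D_h(x,v)=(x+hv,v),\qquad \mathsf K_F(x,v)=(x,v+F(x)).
\]
For $h>0$, the flight is the flow of \eqref{undamped} with $w=0$. The kick is an idealized motion that takes no time.

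A \emph{plan} is a finite sequence of kicks and of flights with $h>0$. Its \emph{duration} is the sum of the flight times. To obtain exact interpolation, we let the kicks $F(x,\lambda)$ depend on a parameter $\lambda$ in a compact subset $\Lambda$ of a Euclidean space. They are assumed jointly continuous, and the flight times do not depend on $\lambda$.

\begin{lemma}\label{real}
Consider a plan of duration $S$, and let $\eta>0$. There are piecewise constant controls $\omega_\lambda$, with fixed switching times and with values continuous in $\lambda$, such that $X_s(\xi;\omega_\lambda)$ is within $\eta$ of the position of the plan started at $(\xi,0)$, for all $(\xi,s,\lambda)\in\Omega\times[0,S]\times\Lambda$.

Suppose that the plan starts with a kick and that its $k$-th kick is a network with $n_k$ neurons, in which only the outer weights $w_j$ depend, continuously, on $\lambda$. Then $\sum_k(n_k+1)$ pieces suffice.
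\end{lemma}

We now keep track of how far the particles move during a plan. Write $z=(x,v,\lambda)\in\mathcal Z=\R^{2d}\times\Lambda$. All maps leave $\lambda$ fixed, and we usually omit it. Let $\Phi:\mathcal Z\to\mathcal Z$ and $\rho:\mathcal Z\to[0,\infty)$ be continuous. We say that $\Phi$ is \emph{reachable in time $h$ with excursion $\rho$} if, for every compact $\mathcal C\subset\mathcal Z$ and every $\eta>0$, there is a plan of duration less than $h+\eta$ such that, for each initial state $z\in\mathcal C$,
\begin{itemize}
\item the final state is within $\eta$ of $\Phi(z)$;
\item the position stays within $\rho(z)+\eta$ of its initial value $x$.
\end{itemize}
If $h=0$, we call $\Phi$ \emph{instantaneous}. The key to Theorem \ref{main} is the following fact.

\begin{proposition}\label{shear}
Let $d\geq2$ and let $G:\R^d\times\Lambda\to\R^d$ be continuous. Then
\[
\mathsf H_G(x,v)=(x+G(v,\lambda),v)
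\]
is instantaneous with excursion $|G(v,\lambda)|$.
\end{proposition}

This excursion is the smallest possible, since it equals the net displacement.

\subsection{Ideas of the proofs}
Theorem \ref{main}(i) is obtained as follows.
\begin{enumerate}
\item A kick, a short flight and a second kick produce $(x,v)\mapsto(Bx,B^{-1}v)$. Matrices do not commute when $d\geq2$, so a small closed loop of such maps restores $x$ and changes $v$. In this way any matrix of $SL_d(\R)$ can be applied to the velocities with vanishing excursion.
\item Flights can then be accelerated and reversed. Finite differences of kicks conjugated by short flights give Proposition \ref{shear}.
\item A first kick stores the input $\xi$ in the velocity. The maps $\mathsf H_G$ then move each particle by an amount that depends on its input and not on its position. Brouwer's theorem removes the error at the nodes.
\end{enumerate}
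Generating maps by shears is the approach of \cite{BT,KPS}, and kick--flight--kick identities are familiar in small-time quantum control \cite{BP}. What is new here is the bound on the excursion.

The upper bound in Theorem \ref{cost}(ii) adapts the anti-integrable limit of Aubry and Abramovici \cite{AA}. A single sawtooth kick, repeated periodically and independent of the data, has an orbit near every admissible path. It is then enough to give each sample the right initial velocity. For the lower bound, a sample far from the hyperplane of the neuron evolves affinely, and we count the possible outcomes with Warren's theorem, in the manner of \cite{GJ}.

\section{The Neural ODE model with memory}\label{s:mem}
Fix $\tau,T>0$ and, following \cite{RAZ}, start \eqref{mem} from $(x,p)(-\tau)=(\xi,0)$. The case $d_p=0$ is the first-order equation without memory.

\begin{theorem}[Minimal memory]\label{memory}
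Let $M\in C(\Omega\times[0,T];\R^d)$ and $\eps>0$.
\begin{enumerate}[label=(\roman*)]
\item If $d+d_p\geq2$ and $\mu$ is a finite Borel measure on $\Omega$, there is a piecewise constant control with
\[
\sup_{t\in[0,T]}\|X_t-M(\cdot,t)\|_{L^2(\mu)}<\eps .
\]
For $d=1$ and $d_p=0$ this fails in general, both for two samples and for Lebesgue measure.
\item If $d_p\geq d$, there is a piecewise constant control with $\max_{\Omega\times[0,T]}|X_t(\xi)-M(\xi,t)|<\eps$.
\end{enumerate}
\end{theorem}

Counting measures give simultaneous tracking controllability, and Lebesgue measure gives universal tracking approximation. The proof combines known devices: compressing and routing cells \cite{RZ,ALZ}, copying the input into extra coordinates \cite{ZGUA}, and fast switching \cite{EGBO,LLS}.

\begin{remark}[Memory for uniform tracking]
For $d\in\{2,3,4,7,8\}$, Chu and Weinkove \cite{CW} construct a smooth map from a compact annulus of $\R^d$ to $\R^d$ that is not a uniform limit of first components of smooth injective maps into $\R^d\times\R^{d-1}$. Smoothing $\sigma$ shows that the flow of \eqref{mem} is a locally uniform limit of smooth injective maps. Hence $d_p\geq d$ is necessary for (ii) in these dimensions, as it is for $d=1$.
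\end{remark}

\section{Conclusion}\label{s:con}
For $d\geq2$, the positions of a Momentum ResNet with one neuron can follow any continuous family of paths issued from the inputs, and can meet finitely many constraints exactly. In dimension one, interpolation and $L^2$ tracking persist, but uniform tracking does not. This separates the two architectures, because for $d=d_p=1$ the Memory Neural ODE tracks uniformly with a phase space of the same dimension.

Our controls have large amplitude, and we give no bound on the number of switches in Theorem \ref{main}. In Theorem \ref{cost}, the best constant in (i) is open, and the bounds in (ii) do not match when $N$ is small compared with $\eps^{-1}\log(1/\eps)$. It would also be interesting to characterize the families that can be tracked uniformly when $d=1$.

\appendix
\section{Proofs: Momentum ResNets}\label{a:mom}

We use the following form of Brouwer's theorem.

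\medskip
\noindent\textbf{(B)} \emph{Let $\Lambda=\{\|\lambda\|\leq r\}$ be a ball in a finite-dimensional normed space. A continuous map $\Theta$ satisfying $\|\Theta(\lambda)-\lambda\|\leq r$ on $\Lambda$ has a zero.}
\medskip

Indeed, $\lambda\mapsto\lambda-\Theta(\lambda)$ maps $\Lambda$ into itself and so has a fixed point.

\subsection{Proof of Lemma \ref{real}}
Merge simultaneous kicks and discard a kick at time $S$. The kicks $F_k$ then occur at times $0\leq s_1<\dots<s_m<S$.

By \cite{LLPS} and a partition of unity in $\lambda$, each $F_k$ is a locally uniform limit of networks
\[
\sum_{j=1}^{n_k}w_{kj}(\lambda)\,\sigma(\langle a_{kj},x\rangle+b_{kj})
\]
with continuous $w_{kj}$. By induction on $k$, the corresponding trajectories converge uniformly in $(\xi,s,\lambda)$. We may therefore assume that the kicks have this form.

Let $\delta>0$ be small, and split $[s_k,s_k+n_k\delta]$ into intervals $I_{kj}$ of length $\delta$. On $I_{kj}$ take
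\[
(w,a,b)=\Big(w_{kj}(\lambda)\Big/\int_{I_{kj}}(1-s)^{-2}\,ds,\ a_{kj},\ b_{kj}\Big),
\]
and take $w=0$ elsewhere. The integral of $(1-s)^{-2}|w|$ is bounded independently of $\delta$ and $\lambda$. By Gronwall's inequality, so are the solutions issued from $\Omega\times\{0\}$. Over $[s_k,s_k+n_k\delta]$ the position therefore moves by $O(\delta)$, and the velocity changes by $F_k(x(s_k),\lambda)+O(\delta)$. By induction on $k$, the positions differ from those of the plan by $O(\delta)$ at all times, uniformly in $\xi$ and $\lambda$. Each kick uses $n_k$ pieces and is followed by one piece of free flight. \qed

\subsection{Proof of Proposition \ref{shear}}
Kicks are instantaneous with excursion $0$. For $h>0$, the flight $\mathsf D_h$ is reachable in time $h$ with excursion $h|v|$. We combine them by two rules.

\smallskip
\noindent\emph{Composition.} Let $\Phi_k$ be reachable in time $h_k$ with excursion $\rho_k$, for $k=1,\dots,n$. Put $z_0=z$ and $z_k=\Phi_k(z_{k-1})$, and let $x_k$ be the position of $z_k$. Then $\Phi_n\circ\dots\circ\Phi_1$ is reachable in time $\sum h_k$ with excursion
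\begin{equation}\label{comp}
\max_{1\leq k\leq n}\big(|x_{k-1}-x_0|+\rho_k(z_{k-1})\big).
\end{equation}
For $n=2$, concatenate a plan for $\Phi_1$ on $\mathcal C$ with a plan for $\Phi_2$ on a compact neighbourhood of $\Phi_1(\mathcal C)$. Since $\Phi_2$ and $\rho_2$ are uniformly continuous on that neighbourhood, the errors tend to zero with those of the two plans. The general case follows by induction.

\smallskip
\noindent\emph{Limits.} Let $\Phi_n$ be reachable in time $h_n\to0$ with excursion $\rho_n$. Suppose that $\Phi_n\to\Phi$ and $(\rho_n-\rho)_+\to0$ locally uniformly, with $\rho$ continuous. Then $\Phi$ is instantaneous with excursion $\rho$. This is immediate from the definition.

\begin{enumerate}[leftmargin=6mm]
\item \textbf{Linear maps.} Let $B\in GL_d(\R)$. Apply the kick $x\mapsto h^{-1}(B-I)x$, then $\mathsf D_h$, then the kick $x\mapsto-h^{-1}(I-B^{-1})x$. The final position is $Bx+hv$, and the final velocity is
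\[
v+h^{-1}(B-I)x-h^{-1}(I-B^{-1})(Bx+hv)=B^{-1}v .
\]
The position moves along a segment. Letting $h\to0$, we find that
\[
\mathsf L_B(x,v)=(Bx,B^{-1}v)
\]
is instantaneous with excursion $|Bx-x|$.

\item \textbf{Acting on the velocity alone.} We have
\[
\mathsf L_{(B_2B_1)^{-1}}\circ\mathsf L_{B_2}\circ\mathsf L_{B_1}(x,v)=(x,\;B_2B_1B_2^{-1}B_1^{-1}v).
\]
Let $E_{ij}$ denote the matrix units, and fix $i\neq j$. Take $B_1=I+\alpha E_{ij}$ and $B_2=I+\beta E_{ii}$ with $|\alpha|,|\beta|\leq1/2$. Then $B_2B_1B_2^{-1}=I+\alpha(1+\beta)E_{ij}$, so the velocity is multiplied by $I+\alpha\beta E_{ij}$. By \eqref{comp}, the excursion is $O((|\alpha|+|\beta|)|x|)$.

Given $c\in\R$, repeat this loop $n^2$ times with $\alpha=c/n$ and $\beta=1/n$. The result is $(x,(I+cE_{ij})v)$. The position returns to $x$ after each loop, so \eqref{comp} bounds the total excursion by $O(|x|/n)$. Now let $n\to\infty$. The matrices $I+cE_{ij}$ generate $SL_d(\R)$. Hence
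\[
\mathsf R_A(x,v)=(x,Av)
\]
is instantaneous with excursion $0$ for every $A\in SL_d(\R)$.

\item \textbf{Flights in both directions.} Let $Q$ be a singular matrix. Choose $Q_n\to Q$ with $\det Q_n>0$, and put $h_n=(\det Q_n)^{1/d}$ and $A_n=Q_n/h_n$. Then $h_n\to0$ and $A_n\in SL_d(\R)$. The map
\[
\mathsf R_{A_n^{-1}}\circ\mathsf D_{h_n}\circ\mathsf R_{A_n}(x,v)=(x+Q_nv,v)
\]
is reachable in time $h_n$ with excursion $|Q_nv|$. Thus $(x+Qv,v)$ is instantaneous with excursion $|Qv|$.

Since $d\geq2$, both $hE_{11}$ and $h(I-E_{11})$ are singular. Composing the two corresponding maps shows that, for every real $h$, the map $\mathsf D_h$ is instantaneous with excursion $2|h||v|$.

\item \textbf{Nonlinear shears.} By the Weierstrass theorem and the limit rule, we may assume that $G$ is a polynomial in $(v,\lambda)$. For a polynomial kick $F$ and $h,\theta\geq0$, a direct computation gives
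\begin{equation}\label{conj}
\mathsf D_{-h}\circ\mathsf K_{\theta F}\circ\mathsf D_h=\mathrm{id}+\theta Y_{h,F},\qquad
Y_{h,F}(x,v)=\big(-hF(x+hv),\,F(x+hv)\big).
\end{equation}
By Step 3 and \eqref{comp}, this map is instantaneous with excursion $3h(|v|+\theta|F(x+hv)|)$.

Write $G=\sum_kG_k$, with $G_k$ homogeneous of degree $k$ in its first variable. The field $Y_{h,G_k}$ is a polynomial in $h$ of degree at most $k+1$, and its coefficient of $h^{k+1}$ is $(-G_k(v),0)$. Fix $\delta>0$. By Lagrange interpolation, this coefficient is a linear combination, with constant coefficients, of the fields $Y_{h,G_k}$ at $k+2$ distinct values $h\in[0,\delta]$. Summing over $k$, we obtain the identity
\[
(G(v),0)=\sum_{j=1}^JY_{h_j,F_j}(x,v),\qquad h_j\in[0,\delta],
\]
where each $F_j$ is a real multiple of some $G_k$.

Let $\Psi_\theta$ be the composition of the $J$ maps $\mathrm{id}+\theta Y_{h_j,F_j}$. Then
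\[
\Psi_\theta(z)=z+\theta(G(v),0)+O(\theta^2)
\]
locally uniformly. This is a consistent one-step scheme for the smooth complete field $(G(v),0)$. The discrete Gronwall inequality gives, locally uniformly,
\[
\max_{0\leq l\leq n}\Big|\Psi_{1/n}^{\,l}(x,v)-\Big(x+\frac ln\,G(v),\,v\Big)\Big|=O(1/n).
\]
The intermediate states within one application of $\Psi_{1/n}$ differ by $O(1/n)$. Apply \eqref{comp} to all $nJ$ factors of the form \eqref{conj}. It shows that $\Psi_{1/n}^{\,n}$ is instantaneous with excursion at most $|G(v)|+3\delta|v|+O(1/n)$. Let $n\to\infty$ and then $\delta\to0$. \qed
\end{enumerate}

\subsection{Proof of Theorem \ref{main}}
Steps 1--3 prove (i), and Step 4 proves (ii).
\begin{enumerate}[leftmargin=6mm]
\item \textbf{A family of targets.} Extend $M$ continuously to $\R^d\times[0,S]$. Nodes at time $0$ impose no condition. Denote the others by $(\xi_l,s_l)$, $l=1,\dots,m$. Choose continuous functions $\psi_l$ with values in $[0,1]$ and disjoint supports, such that $\psi_l(\xi_l,s_l)=1$ and $\psi_l(\cdot,0)=0$. Set
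\[
\Lambda=\{\lambda\in(\R^d)^m:\max_l|\lambda_l|\leq\eps/3\},\qquad M_\lambda=M+\sum_l\psi_l\lambda_l .
\]
Then $|M_\lambda-M|\leq\eps/3$.

\item \textbf{Tracking the family.} Let $h=S/n$ and
\[
\nu=h\max_{\xi\in\Omega}|\xi|+\max\big\{|M_\lambda(\xi,s)-M_\lambda(\xi,s')|:\ \xi\in\Omega,\ \lambda\in\Lambda,\ |s-s'|\leq h\big\}.
\]
Take $n$ so large that $3\nu<\eps/3$. For $0\leq k<n$, put
\[
G_k(v,\lambda)=M_\lambda(v,(k+1)h)-M_\lambda(v,kh)-hv .
\]
The kick $F(x)=x$ sends $(\xi,0)$ to $(\xi,\xi)=(M_\lambda(\xi,0),\xi)$. Moreover,
\[
\mathsf D_h\circ\mathsf H_{G_k}\big(M_\lambda(\xi,kh),\xi\big)=\big(M_\lambda(\xi,(k+1)h),\xi\big),
\qquad |G_k(\xi,\lambda)|+h|\xi|\leq2\nu .
\]
Replace $\mathsf H_{G_k}$ by a plan of duration $h_k<h$ given by Proposition \ref{shear}, and replace $\mathsf D_h$ by $\mathsf D_{h-h_k}$. We obtain a plan of duration exactly $S$, whose $k$-th stage occupies $[kh,(k+1)h]$.

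Choose these $n$ plans on a compact neighbourhood of all the states $(M_\lambda(\xi,kh),\xi,\lambda)$, and let their errors and durations tend to zero. By induction, the state at the start of stage $k$ tends to $(M_\lambda(\xi,kh),\xi)$, uniformly in $\xi$ and $\lambda$. During that stage the position stays within $2\nu+o(1)$ of $M_\lambda(\xi,kh)$, hence within $3\nu+o(1)$ of $M_\lambda(\xi,s)$. Lemma \ref{real} now gives controls $\omega_\lambda$, continuous in $\lambda$, such that
\begin{equation}\label{family}
|X_s(\xi;\omega_\lambda)-M_\lambda(\xi,s)|\leq\eps/3\qquad\text{on }\Omega\times[0,S]\times\Lambda .
\end{equation}

\item \textbf{Exactness at the nodes.} The map
\[
\Theta(\lambda)=\big(X_{s_l}(\xi_l;\omega_\lambda)-M(\xi_l,s_l)\big)_{l=1}^m
\]
is continuous, and \eqref{family} gives $\max_l|\Theta_l(\lambda)-\lambda_l|\leq\eps/3$. By (B), it has a zero $\lambda^*$. The control $\omega_{\lambda^*}$ is exact on $\mathcal N$, and its uniform error is at most $2\eps/3$.

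\item \textbf{The obstruction in dimension one.} Return to the time $t$, and suppose that the error is less than $1/4$. For $\xi\in[1/2,1]$, put $u_\xi(t)=X_t(\xi)-X_t(0)$. The map $\xi\mapsto u_\xi$ is continuous with values in $C^1([0,T])$. By uniqueness for \eqref{mom}, $u_\xi$ and $\dot u_\xi$ never vanish together. Also,
\[
u_\xi(0)=\xi>0,\qquad u_\xi(T)>\xi-\tfrac12\geq0 .
\]
All zeros of $u_\xi$ are thus simple and interior. Their number is locally constant in $\xi$, hence constant.

Since $M(0,t)=0$ and $M(1,t)=1$, we have $u_1>1/2$, so this number is $0$. But $M(1/2,T/2)=-1/2$ gives $u_{1/2}(T/2)<0$, so $u_{1/2}$ has a zero. This is a contradiction. \qed
\end{enumerate}

\subsection{Proof of Theorem \ref{cost}: upper bounds}\label{upper}
\begin{enumerate}[leftmargin=6mm]
\item \textbf{Prescribing $N$ velocities.} We recall a standard construction; see for instance \cite{Zhang}. Choose $a$ so that the numbers $\langle a,x_i\rangle$ are distinct, and label them in increasing order. Choose $b_j$ so that $\langle a,x_i\rangle+b_j>0$ exactly when $i\geq j$. The matrix $(\sigma(\langle a,x_i\rangle+b_j))_{i,j}$ is triangular and invertible. Hence a network with $N$ neurons takes any prescribed values $V_i$ at the $x_i$, with outer weights linear in $(V_i)$.

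For the targets $y_i$ in (i), take $V_i=(y_i+\lambda_i-x_i)/S$ with $|\lambda_i|\leq1$. This kick, followed by $\mathsf D_S$, sends $x_i$ to $y_i+\lambda_i$. Lemma \ref{real} with $\eta=1$, together with (B), gives exact interpolation with $N+1$ pieces.

\item \textbf{Discretizing the paths.} For (ii), use the maximum norm and put $\gamma=\eps/(2\sqrt d)$, with $\eps\leq1$. The paths lie in $[-T,T+1]^d$ and are $e^T$-Lipschitz in $s$. Choose $n\geq2$ with $n=O(1/\eps)$ so that $h=S/n$ satisfies $e^Th\leq\gamma$.

Fix a sample $i$. Put $q_0=x_i$ and $q_n=y_i(S)+\lambda_i$, where $|\lambda_i|_\infty\leq\gamma/2$. For $0<k<n$, let $q_k\in\gamma\mathbb Z^d$ be a nearest lattice point to $y_i(kh)$. Then
\[
|q_k-y_i(kh)|_\infty\leq\gamma/2,\qquad |q_{k+1}-2q_k+q_{k-1}|_\infty\leq4\gamma .
\]

\item \textbf{One kick for all paths.} Let $\varphi:\R\to\R$ be continuous, compactly supported and piecewise affine, with $O(1/\gamma)$ breakpoints, such that
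\[
\varphi(r)=16(r-q)\quad\text{whenever } |r-q|\leq\gamma/4,\quad q\in\gamma\mathbb Z\cap[-T-1,T+2].
\]
Its componentwise extension $\vec\varphi$ is a network with $O(1/\eps)$ neurons. Apply the kick $h^{-1}\vec\varphi$ at the times $kh$, $0<k<n$. The positions $u_k$ at the times $kh$ are then governed by
\begin{equation}\label{rotor}
u_{k+1}-2u_k+u_{k-1}=\vec\varphi(u_k).
\end{equation}
Consider the linear system
\[
18\zeta_k-\zeta_{k+1}-\zeta_{k-1}=q_{k+1}-2q_k+q_{k-1}\quad(0<k<n),\qquad \zeta_0=\zeta_n=0 .
\]
It is strictly diagonally dominant. It has a unique solution, and $16\max_k|\zeta_k|_\infty\leq4\gamma$. Hence $\vec\varphi(q_k+\zeta_k)=16\zeta_k$ for $0<k<n$, and $u_k=q_k+\zeta_k$ solves \eqref{rotor}.

This orbit starts at $x_i$ and ends at $y_i(S)+\lambda_i$. Its polygonal path stays within $7\gamma/4$ of $y_i$. Its initial velocity $V_i=(u_1-u_0)/h$ is affine in $\lambda_i$.

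\item \textbf{Counting the switches.} Produce all the $V_i$ by one initial kick with $N$ neurons, as in Step 1. Lemma \ref{real} with $\eta=\gamma/4$, together with (B), gives a control that is exact at the final time. Its Euclidean tracking error is at most $2\gamma\sqrt d=\eps$. It has $N+(n-1)\,O(1/\eps)=N+O(\eps^{-2})$ switches.

Alternatively, for each $0<k<n$ choose the points $q_k$ within $\gamma/2$ of $y_i(kh)$, independent of $\lambda$ and distinct for distinct samples. They need not lie on the lattice. By Step 1, a kick with $N$ neurons at each time $kh$, $0\leq k<n$, gives every sample its velocity $(q_{k+1}-q_k)/h$. The same argument then uses $n(N+1)=O(N/\eps)$ pieces. \qed
\end{enumerate}

\subsection{Proof of Theorem \ref{cost}: lower bounds}
Here we use the original time $t$. The letters $c,C$ denote positive constants depending only on $d$ and $T$. We need two counting results.
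\begin{itemize}
\item Sets of the form $\{\langle a,x\rangle+b>0\}$ cut at most $(N+1)^{d+1}$ subsets out of $N$ points of $\R^d$ (Sauer's lemma).
\item A family of $P$ real polynomials of degree at most $D\geq1$ in $q$ variables has at most $(8eDP)^q$ sign patterns in $\{-,0,+\}^P$ (Warren's theorem; see \cite{Warren,GJ}).
\end{itemize}

\begin{enumerate}[leftmargin=6mm]
\item \textbf{The cost of interpolation.} By homogeneity of $\sigma$, we may take $(a,b)$ on the unit sphere of $\R^{d+1}$. Controls with at most $L$ switches are then described by $2d(L+1)+L$ parameters, switching times included. The final positions are locally Lipschitz functions of these parameters. They form a null subset of $\R^{dN}$ unless $2d(L+1)+L\geq dN$. This proves the lower bound in (i).

The endpoints of straight $1$-Lipschitz paths fill a set with nonempty interior, so $\mathcal L(N,\eps)\geq(N-2)/3$. This settles (ii) for $N>\eps^{-2}$. From now on let $N\leq\eps^{-2}$ and $\ell=\log(1/\eps)$. It remains to prove
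\begin{equation}\label{goal}
\mathcal L(N,\eps)+\frac C\eps\geq\frac{cN}{\eps(\ell+\eps N)} .
\end{equation}

\item \textbf{Choice of the inputs.} There are distinct $x_1,\dots,x_N\in[0,1]^d$ such that every hyperplane is within distance $3\eps$ of at most $k=\lceil C_1(\ell+\eps N)\rceil$ of them, where $C_1$ is a large constant.

To see this, discretize the normal and the offset of the hyperplane. This gives at most $C\eps^{-d}$ slabs of width $8\eps$ such that, inside the cube, the $3\eps$-neighbourhood of any hyperplane lies in one of them. Each slab meets the cube in volume at most $C\eps$. For independent uniform points, a given slab contains at least $k$ points with probability at most $(eC\eps N/k)^k\leq e^{-k}$. A union bound proves the claim when $C_1$ is large.

\item \textbf{Choice of the paths.} Put $m=2d+1$, $J=\lfloor T/(4m\eps)\rfloor$, $n=mJ$ and $t_r=4\eps r$. For $\theta\in\{\pm1\}^{N\times n}$, define piecewise affine paths by
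\[
y_i(0)=x_i,\qquad y_i(t_r)=x_i+(2\eps\theta_{ir},0,\dots,0)\quad(1\leq r\leq n),
\]
and keep them constant after $t_n$. They are $1$-Lipschitz.

For each $\theta$, fix a control that tracks these paths with at most $\mathcal L(N,\eps)$ switches. Sample $i$ then stays within $3\eps$ of $x_i$, and
\begin{equation}\label{signs}
\operatorname{sign}\big(X^{(1)}_{t_r}(x_i)-x_i^{(1)}\big)=\theta_{ir}.
\end{equation}
Subdivide $[0,t_n]$ into exactly $L'=\mathcal L(N,\eps)+n$ pieces on which the control is constant, with all the $t_r$ among their endpoints. If $L'>\eps^{-2}$ or $kL'>NJ/2$, then \eqref{goal} holds. Assume from now on that neither inequality holds.

\item \textbf{Affine evolution.} Call a piece \emph{active} for $i$ if $\langle a,x_i\rangle+b>3\eps|a|$, \emph{inactive} if $\langle a,x_i\rangle+b\leq-3\eps|a|$, and \emph{critical} otherwise. By Step 2, each piece is critical for at most $k$ samples.

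Over an active or an inactive piece, the state $(x,\dot x)$ of the sample is transformed by one of two affine maps of $\R^{2d}$, which do not depend on $i$. We regard the coefficients of these $2L'$ maps as $q\leq CL'$ real variables.

The \emph{type} of a control records which pieces end at the times $t_r$, and the status of every piece for every sample. The number of types is at most
\[
2^{L'}(N+1)^{2(d+1)L'}\leq e^{CL'\ell}.
\]

For $1\leq j\leq J$, call the pair $(i,j)$ \emph{good} if no piece in $[t_{(j-1)m},t_{jm}]$ is critical for $i$. The type determines the good pairs, and there are at least $NJ-kL'\geq NJ/2$ of them. For a good pair,
\[
\big(X^{(1)}_{t_r}(x_i)-x_i^{(1)}\big)_{(j-1)m<r\leq jm}=Rz+g,
\]
where $z\in\R^{2d}$ is the state of the sample at time $t_{(j-1)m}$, $R\in\R^{m\times2d}$ and $g\in\R^m$. Once the type is fixed, the entries of $R$ and $g$ are fixed polynomials of degree at most $L'$ in the $q$ variables.

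\item \textbf{A forbidden sign vector.} We claim that the signs of the minors of $(R\,|\,g)$ determine an element of $\{\pm1\}^m$ that is not the sign vector of any $Rz+g$.

These signs determine the rank $\nu<m$ of $R$. Select, by a fixed rule, a nonzero $\nu\times\nu$ minor of $R$ and one further row. (The empty minor is $1$.) For $y\in\R^m$, let $\phi(y)$ be the minor of $(R\,|\,y)$ on the $\nu+1$ selected rows, the $\nu$ selected columns and the last column. Then $\phi$ is a nonzero linear form that vanishes on the range of $R$. Its coefficients are zero or signed minors of $R$, and $\phi(g)$ is a minor of $(R\,|\,g)$.

Replacing $\phi$ by $-\phi$ if necessary, we have $\phi(Rz+g)=\phi(g)\leq0$ for all $z$. Take the sign vector of the coefficients of $\phi$, with zeros replaced by $+1$. Any $y$ with these signs has $\phi(y)>0$. This proves the claim.

\item \textbf{Counting.} For a fixed type, the good pairs give at most $CNJ$ minors, each of degree at most $mL'$. Since $N,J,L'\leq\eps^{-2}$, Warren's theorem bounds the number of their sign patterns by $e^{CL'\ell}$.

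Fix a type and such a pattern. By \eqref{signs} and Step 5, the array $\theta$ avoids one prescribed sign vector on each of at least $NJ/2$ disjoint groups of $m$ entries. Every $\theta$ occurs for some type and pattern, so
\[
1\leq e^{CL'\ell}\,(1-2^{-m})^{NJ/2}.
\]
Hence $L'\geq cN/(\eps\ell)$, and \eqref{goal} follows. \qed
\end{enumerate}

\subsection{Proof of Proposition \ref{ua}}
(i) Extend $f$ continuously to $\R^d$. Apply Lemma \ref{real} to the kick $(f-\mathrm{id})/S$ followed by $\mathsf D_S$.

(ii) Polynomials are dense in $W^{1,r}(U)$, and each is a sum of polynomials in single linear forms. Interpolating these by piecewise affine functions shows that networks are dense in $W^{1,r}(U;\R^d)$. We may thus assume that $f=\mathrm{id}+SF$ for a network $F$.

Realize $\mathsf D_S\circ\mathsf K_F$ with intervals of length $\delta$, as in the proof of Lemma \ref{real}. Let $X^\delta$ be the final position map. Then $X^\delta\to f$ uniformly on $U$, and Gronwall's inequality bounds the Lipschitz constants of the $X^\delta$ independently of $\delta$.

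Consider a closed ball in $U$ that avoids the hyperplanes of the neurons of $F$. For small $\delta$, the trajectories issued from it do not meet these hyperplanes while the force acts. So $X^\delta$ is affine on the ball, and uniform convergence implies $DX^\delta\to Df$ there. Thus $DX^\delta\to Df$ almost everywhere, and dominated convergence concludes.

(iii) Fix $\gamma>0$ and apply Steps 2 and 3 of Section \ref{upper}, with $\lambda=0$, to every path $M(\xi,\cdot)$. Take $n$ so large that these paths oscillate by at most $\gamma$ on each time step. Define $\varphi$ using all lattice points within $\gamma$ of the ranges of the coordinates of $M$. With a fixed rounding rule, the resulting initial velocity $V(\xi)$ is bounded and Borel. The corresponding orbit stays within $2\sqrt d\,\gamma$ of $M(\xi,\cdot)$.

Choose uniformly bounded continuous maps $V_j\to V$ almost everywhere on $\Omega$, and use $V_j$ as the initial kick. The later kicks are fixed, so the trajectories are uniformly bounded and depend continuously on the initial state. By dominated convergence, the $L^2(\Omega)$ norm of the maximal error in time is at most $2\sqrt d\,\gamma|\Omega|^{1/2}+o(1)$. Take $\gamma$ small and $j$ large, and apply Lemma \ref{real}. \qed

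\section{Proofs: Neural ODE model}\label{a:mem}

We first recall the fast switching argument. Let $g(t,x,p)$ be continuous apart from finitely many jumps in $t$, and uniformly Lipschitz in $x$. Then the solutions of $\dot x=g(t,x,p)$, $\dot p=0$ issued from a compact set are uniform limits, on bounded time intervals, of solutions of \eqref{mem} with piecewise constant controls.

Indeed, on a compact neighbourhood of the trajectories, approximate $g$ uniformly by a field that is piecewise constant in $t$ and is a network $\sum_{j=1}^Jg_j$ in $(x,p)$. Gronwall's inequality controls the error in the solutions. Then cycle rapidly through the single neurons $Jg_1,\dots,Jg_J$. Each is admissible in \eqref{mem}, with $u=0$, $b_2=0$ and one nonzero column in $W$. The solutions converge uniformly by the Lie--Trotter formula.

\begin{proof}[Proof of Theorem \ref{memory}]
\textbf{Case $d_p\geq d$.} On $(-\tau,-\tau/2)$, take $W=0$ and $b_2=0$, so that $x=\xi$. Since $r=\sigma(r)-\sigma(-r)$, we can copy $\xi$ into the first $d$ coordinates $p'$ of $p$ with $2d$ pieces.

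Extend $M$ continuously to $\Omega\times[-\tau/2,T]$, with $M(\xi,-\tau/2)=\xi$. Approximate it uniformly by a polynomial $\widetilde M$ with $\widetilde M(\xi,-\tau/2)=\xi$. The field $g(t,x,p)=\partial_t\widetilde M(p',t)$ has the solutions $x(t)=\widetilde M(\xi,t)$. Fast switching proves (ii). It also proves (i) when $d=1$ and $d_p\geq1$.

\textbf{Case $d\geq2$.} We prove (i) without using the memory. Let $0<\delta<1$. Take a fine grid whose walls are $\mu$-null, and shrink its cells slightly. This gives finitely many disjoint closed cubes $Q_i$ of diameter at most $\delta$ that cover $\Omega$ up to $\mu$-measure $\delta$. Keep those that meet $\Omega$, and pick $\xi_i\in Q_i\cap\Omega$.

Choose smooth curves $\gamma_i$ on $[-\tau/2,T]$ that start in the interior of $Q_i$ and satisfy $|\gamma_i(t)-M(\xi_i,t)|<\delta$ on $[0,T]$. Since $d\geq2$, the image of each $\gamma_i-\gamma_j$ has Lebesgue measure zero. After small generic translations we therefore have
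\[
|\gamma_i(t)-\gamma_j(t)|>4r\qquad\text{for all } t \text{ and } i\neq j,
\]
for some $0<r<\delta$.

On $(-\tau,-\tau/2)$, use a smooth compactly supported field equal to $-\kappa(x-\gamma_i(-\tau/2))$ on each $Q_i$. For large $\kappa$, it brings $Q_i$ within distance $r$ of $\gamma_i(-\tau/2)$. Afterwards use
\[
g(t,x)=\sum_i\chi(x-\gamma_i(t))\,\dot\gamma_i(t),
\]
where $\chi$ is smooth, equal to $1$ for $|x|\leq r$ and to $0$ for $|x|\geq2r$. Every input in $Q_i$ then stays within $r$ of $\gamma_i$. Its tracking error on $[0,T]$ is at most $2\delta$ plus the modulus of continuity of $M$ at $\delta$.

The curves and the supports of both fields can be taken in a ball that contains $\Omega$ and does not depend on $\delta$. The remaining inputs stay in this ball, so they contribute $O(\sqrt\delta)$ to the $L^2(\mu)$ error. Taking $\delta$ small and applying fast switching proves (i).

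\textbf{Case $d=1$, $d_p=0$.} By uniqueness, $\xi\mapsto X_t(\xi)$ is increasing. Increasing functions cannot approximate $M(\xi,t)=-\xi$, either on two points or in $L^2(0,1)$.
\end{proof}

\end{document}
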